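# Understanding Where SGD Stops: Concentration on the Lyapunov Edge of Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent with a large learning rate $\eta$ often ends at a minimum with sharpness just below $2/\eta$. Stochastic gradient descent (SGD) also ends at a reproducible sharpness, but the value depends on the batch size. We identify this endpoint for smooth interpolating models with a slowly moving kernel and a Lipschitz loss, at fixed batch size. Under explicit regularity conditions, SGD that starts unstable and converges must stop where the top Lyapunov exponent of its batch Jacobians is almost zero. Such minima are unstable in mean square. For smooth sampling noise and a transversal approach, the remaining gap follows a universal Rayleigh law. We verify the conditions, including convergence, in three families of models. One is the degree-4 example of Zhu et al. (2023), whose final sharpness under SGD is $s_*/\eta$ minus a Rayleigh variable of order one, with $s_*$ explicit.

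## 1 Introduction

Cohen et al. (2021) found that full-batch gradient descent (GD) trains neural networks at the edge of stability, where the sharpness (the top Hessian eigenvalue) stays near $2/\eta$. Zhu et al. (2023) singled out two properties of the endpoint. Its sharpness barely depends on the initialization (*sharpness concentration*), and it follows $2/\eta$ when $\eta$ changes (*sharpness adaptivity*). They proved both for GD on $\frac14(1-u^2w^2)^2$.

In their Appendix A.7, they report that mini-batch SGD also has a concentrated final sharpness, which falls well below $2/\eta$ for small batches. They ask for a model that memorizes several data points and explains this.

The first difficulty is that SGD has many stability thresholds. Near a minimum, the residual is multiplied by a random matrix at each step. Every moment of the product has its own threshold, and so does its almost sure growth rate, the Lyapunov exponent $\Lambda$. The second difficulty is that a stability criterion only says which minima SGD *can* reach. It does not explain why SGD should stop at the boundary of that set. We determine which boundary SGD selects and how far past it SGD goes.

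### 1.1 Our Results

A small parameter $\delta$ measures how slowly the kernel moves. It is of order $m^{-1/2}$ for two-layer networks of width $m$, and equals $\eta$ in the example of Zhu et al. The batch size and the number of residuals are arbitrary and fixed, so the sampling noise is not small.

**Theorem 1.1 (Edge Concentration, Informal).** *Suppose SGD starts with $\Lambda>0$ and the kernel stays regular. With high probability, if SGD converges, its limit satisfies $-\delta^{c}\le\Lambda\le0$. For homogeneous networks and networks with a linear output layer, it does converge.*

**Theorem 1.2 (Universal Gap, Informal).** *If the noise is smooth and the kernel crosses $\{\Lambda=0\}$ transversally, then the final value of $-\Lambda/\delta$ is asymptotically Rayleigh distributed. The architecture, data and batch size affect only its scale.*

Section 3.3 gives three applications in which regularity and convergence are proved.

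- In the degree-4 example, the final sharpness is $s_*/\eta$ minus a Rayleigh variable.
- For a neuron that memorizes $n$ nearly orthogonal inputs with batch size $b\ge2$, the final sharpness is close to an explicit value between $b/(n\eta)$ and $2b/(n\eta)$.
- Wide two-layer linear networks trained by online SGD reach the edge from Gaussian initialization, at any batch size and any fixed unstable learning rate.

### 1.2 Related Works

For GD, Ahn et al. (2023) and Song & Yun (2023) obtained sharpness concentration from Lipschitz losses. Damian et al. (2023) and Cohen et al. (2025) developed the general self-stabilization picture. MacDonald & Vidal (2026) and Gan (2026) analyzed GD near general manifolds of minima.

For SGD, Wu et al. (2018) and Ma & Ying (2021) studied stability of moments. Gurbuzbalaban et al. (2021) and Ziyin et al. (2023) used Lyapunov exponents. The closest work is Chemnitz & Engel (2024). For batch size one, they prove that a regular minimum lies in the support of the limit of SGD if $\Lambda<0$, and outside it if $\Lambda>0$. Our inequality $\Lambda\le0$ is a version of their result. Our contributions are the matching lower bound and the limit law.

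Gess & Heydecker (2026) study a scalar residual with squared loss, where large spikes change the kernel by order one. Andreyev & Beneventano (2024) observe that a directional "batch sharpness" hovers near $2/\eta$. Liao et al. (2026) derive a sharpness gap under small-noise, stationarity and decorrelation assumptions. These works do not prove that the limit lies on a stability boundary.

We borrow the scaling of Chizat et al. (2019), the contraction argument of Le Page (1982, 1989), and moment Lyapunov functions in the style of Baxendale & Stroock (1988). Our limiting process is Brownian motion with inert drift. That process and its escape law are due to Knight (2001) and White (2007).

## 2 Preliminaries and Notations

### 2.1 SGD with a Slowly Moving Kernel

Let $F:\mathbb R^D\to\mathbb R^d$ be a model, $y\in\mathbb R^d$ a target, and $e=F(\theta)/\delta-y$ the residual. A batch $\omega$ has loss $\ell_\omega(e)$ with gradient $g_\omega(e)$. With i.i.d. batches and step size $\delta^2$, SGD reads

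$$\theta_{t+1}=\theta_t-\delta X(\theta_t)g_t,\qquad X=DF^\top,\qquad g_t=g_{\omega_t}(e_t).\tag{1}$$

The kernel is $K=DF\,DF^\top$. Two standard settings take this form after rescaling the weights $w$.

- A $k$-homogeneous network with learning rate $\eta$: take $\delta=\eta^{k/(2k-2)}$ and $\theta=\delta^{1/k}w$.
- A network $m^{-1/2}\sum_j\phi(w_j)$ with learning rate $\eta$: take $\delta=\sqrt{\eta/m}$ and $\theta=w/\sqrt m$.

Below, $c,C>0$ denote constants that may change from line to line and do not depend on $\delta$ or $D$.

**Condition 1 (Loss).** We have $g_\omega(0)=0$ and $\mathbb E\,g_\omega(e)\cdot e\ge c\min(|e|,|e|^2)$. The function $g_\omega$ and its first two derivatives are uniformly bounded.

**Condition 2 (Regular region).** We are given a set $U\subset\mathbb R^D$ and a norm on $\mathbb R^D$. In this norm, $DF$, $X$ and their first three derivatives are bounded on the $c$-neighborhood of $U$. The $c$-neighborhood of $K(U)$ lies in a fixed compact set $\mathcal K$ of positive definite matrices.

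For wide two-layer networks with smooth activation and bounded weights, the derivative bounds hold in the norm $\sqrt m\max_j|\theta_j|$.

### 2.2 The Lyapunov Edge

Fixing the kernel gives the *frozen chain* $e\mapsto e-Kg_\omega(e)$. Its linearization at zero is $A_\omega(K)=I-KH_\omega$, where $H_\omega=Dg_\omega(0)$.

**Definition 1.** The Lyapunov exponent is
$$\Lambda(K)=\lim_{n\to\infty}\tfrac1n\mathbb E\log\|A_{\omega_n}(K)\cdots A_{\omega_1}(K)\|.$$
The *Lyapunov edge* is the set $\{\Lambda=0\}$.

At a minimum, the step size times the sharpness equals the top eigenvalue of $K\,\mathbb EH_\omega$. For full-batch GD, the Lyapunov edge is therefore the usual threshold $2/\eta$.

**Condition 3 (Noise).** For all $K\in\mathcal K$:

(a) $\mathbb E\|A_\omega(K)^{-1}\|^{c}\le C$.

(b) The semigroup generated by the support of $A_\omega(K)$ in $GL_d$ is strongly irreducible and proximal. That is, it preserves no finite union of proper nonzero subspaces, and some sequence of its normalized elements tends to a rank-one matrix. If $d=1$, we require instead that $|A_\omega(K)|$ is not constant.

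(c) If $\Lambda(K)=0$, the frozen chain reaches every neighborhood of zero with positive probability from every starting point.

The Rayleigh law needs more regularity.

**Condition 4 (Smooth noise).**

(a) $\Lambda$ is $C^1$ in the interior of $\mathcal K$.

(b) For each $R$, all $0<|e|\le R$ and all $\epsilon>0$, we have $\sup_z\mathbb P(|g_\omega(e)-z|\le\epsilon|e|)\le C_R\epsilon^c$.

(c) If $\Lambda(K)=0$ and $r>0$, there is a ball $O$ such that, from any $|e|>r$, the frozen chain reaches each subset of $O$ of positive Lebesgue measure with positive probability.

The main examples have the form
$$\ell_\omega(e)=\frac1b\sum_{j=1}^b\rho(x_j\cdot e),\qquad x_j\overset{\text{iid}}{\sim}\mu.\tag{2}$$
Here $\rho'(0)=0$, $0\le\rho''\le\rho''(0)=1$, and $\rho',\rho'''$ are bounded. One example is $\rho=\log\cosh$. We call a symmetric matrix *connected* if the graph of its nonzero entries is connected.

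**Proposition 2.1.** *Let $d\ge2$. Condition 1 holds for (2) in both cases below.*

*(i) Online SGD. Suppose $\mu$ has a compactly supported Lipschitz density that is positive at zero. Then Conditions 3, 4(b) and 4(c) hold for every $\mathcal K$ and $b$. Condition 4(a) holds if $b\ge3$.*

*(ii) Finite training set. Suppose $\mu$ is uniform on the coordinate vectors, so that $e$ lists the training residuals. Condition 3 holds if every $K\in\mathcal K$ satisfies the following:*

- *$K$ is connected and no $K_{ii}$ equals $2$.*
- *No $KH_\omega$ has eigenvalue $1$.*
- *If $\Lambda(K)=0$, each example belongs to some batch with $\lambda_{\max}(KH_\omega)<2$.*

*Connectedness alone suffices if each step is multiplied by an independent bounded positive factor whose density is bounded, and positive near zero.*

## 3 Dynamics of SGD near the Lyapunov Edge

### 3.1 Approximating the Updates

The kernel oscillates by order $\delta$ together with the residual. We remove this oscillation by setting
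$$a_t=K(\theta_t)-\delta T(\theta_t)e_t,\qquad T(\theta)e=DK(\theta)[XK^{-1}e].$$
Lemma 1 shows that $e_{t+1}\approx e_t-a_tg_t$ and $a_{t+1}\approx a_t+\delta^2Q_{\theta_t}(e_t,g_t)$, where
$$Q_\theta(e,g)=\tfrac12D^2K[Xg,Xg]-\tfrac12T\,D^2F[Xg,Xg]+DT[Xg](e-Kg).\tag{3}$$

The following heuristic guides the proofs. While $e$ is small, $\log|e|$ is a random walk with drift $\Lambda$ and some variance $\sigma^2$ per step, and the kernel is nearly still. When $|e|$ reaches order one, the nonlinearity of the loss pushes it back, and the kernel moves by order $\delta^2$.

If $\Lambda<0$, each such spike is the last with probability of order $|\Lambda|$. Moving $\Lambda$ from $0$ to $-\gamma$ takes about $\gamma/\delta^2$ spikes. So SGD gets that far with probability about $\exp(-c\gamma^2/\delta^2)$.

### 3.2 Convergence on the Lyapunov Edge

Throughout, we assume
$$\theta_0\in U,\qquad |e_0|\le\delta^{-1/20},\qquad \Lambda(K(\theta_0))\ge c.\tag{4}$$
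Let $\tau$ be the first time that $\theta_t\notin U$ or $|e_t|>\delta^{-1/10}$. Let $\mathcal C$ be the event that $\tau=\infty$, $\theta_t$ converges, and $e_t\to0$ without ever being exactly zero. On $\mathcal C$, write $\Lambda_\infty=\Lambda(K(\theta_\infty))$.

**Theorem 3.1 (Edge Concentration).** *Assume Conditions 1–3. For small $\delta$, the following hold with probability at least $1-C\delta$.*

*(a) $\Lambda(K(\theta_t))\ge-\delta^c$ for all $t\le\tau$.*

*(b) On $\mathcal C$, we have $-\delta^c\le\Lambda_\infty\le0$ and $t^{-1}\log|e_t|\to\Lambda_\infty$.*

*(c) Suppose there are an orthogonal projection $\Pi$ and a number $k\ge1$ such that $|\Pi\theta_0|\le C$ and, on $U$,*
$$DF(\theta)\Pi\theta=kF(\theta),\qquad kK-X^\top\Pi X\succeq cI.$$
*Then either $\tau<\infty$ and $\theta_\tau\notin U$, or $\tau=\infty$ and SGD converges to a global minimum.*

Part (c) applies to homogeneous networks of degree $k\ge2$ with $\Pi=I$. It also applies with $k=1$ to any network with a linear output layer, provided the kernel of the hidden layers is uniformly nondegenerate on $U$. In that case $\Pi$ projects onto the output layer.

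Now fix $F$ and a compact $U$, and let $\mathcal E=\{\theta\in U:F(\theta)=0,\ \Lambda(K(\theta))=0\}$. Under Condition 4, the frozen chain at $\theta\in\mathcal E$ has an invariant measure $\nu$ on $\mathbb R^d\setminus\{0\}$, unique up to scaling. Lemma 7 proves this and fixes the scale. The rate at which spikes lower the exponent is
$$\beta(\theta)=-\int D\Lambda(K)\big[\mathbb E\,Q_\theta(e,g_\omega(e))\big]\,\nu(de).$$
Let $\sigma^2(K)>0$ be the variance in the central limit theorem for $\log\|A_{\omega_n}\cdots A_{\omega_1}\|$. Let $\mathcal R$ be a Rayleigh variable, with $\mathbb P(\mathcal R>x)=\exp(-x^2)$.

**Theorem 3.2 (Universal Gap).** *Assume Conditions 1–4, that $\mathbb P(\mathcal C)\to1$ as $\delta\to0$, and that $\beta>0$ on $\mathcal E$. Then $(\theta_\infty,-\Lambda_\infty/\delta)$ is tight. Each of its subsequential limits in law has the form*
$$\Big(\theta_*,\ \sigma(K(\theta_*))\sqrt{\beta(\theta_*)}\;\mathcal R\Big),$$
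*where $\theta_*\in\mathcal E$ and $\mathcal R$ is independent of $\theta_*$.*

The proofs are in Appendix A and have two phases.

**Phase I (Stopping near the edge).** While $\Lambda\le-\gamma$, the expected value of $\sum_t|e_t|^2$ is at most of order $1/\gamma$, apart from an initial transient (Lemma 5). The kernel moves by at most $C\delta^2$ times this sum, so it cannot go far into the stable region.

**Phase II (Fluctuations at the edge).** We average over the critical frozen chain using its invariant measure (Lemma 7). On the time scale $\delta^{-2}$, the process $\delta\log|e_t|$ becomes a reflected Brownian motion whose drift decreases in proportion to its local time. Its final drift has Rayleigh magnitude (Lemma 8).

### 3.3 Sharpness Concentration in Concrete Models

Write $S_\infty$ for the final sharpness in the original weights.

Feed the coupled four-layer scalar network of Zhu et al. a batch of scalar inputs, each labeled by itself. Their update becomes SGD on $\frac h4(1-u^2w^2)^2$, where $h$ is the mean squared input. Assume $\mathbb Eh=1$, and that $h$ has a bounded density that is positive on $(h_-,h_+)$ and zero elsewhere, with $h_+\le\frac32h_-$. Let $s_*\in(2,2/h_-)$ be the solution of $\mathbb E\log(s_*h-1)=0$.

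**Corollary 3.1 (Degree-4 model).** *Fix $s_0\in(s_*,3/h_+)$. Suppose $2\eta(u_0^2+w_0^2)=s_0$ and $u_0w_0\in[0.1,1.25]\setminus\{1\}$. As $\eta\to0$, SGD converges to a global minimum with probability tending to one, and*
$$s_*/\eta-S_\infty\ \Rightarrow\ c_*\mathcal R,$$
*where $c_*>0$ depends only on the law of $h$.*

Next, let the neuron $x\mapsto u\,w\cdot x$ memorize $n$ inputs in $\mathbb R^n$, with Gram matrix $G$ and arbitrary fixed labels. Use the loss $\log\cosh$ and batches of size $2\le b\le n$ drawn with replacement. For $J\sim\mathrm{Binomial}(b,1/n)$, let $k_*\in(b,2b)$ be the solution of $\mathbb E\log|1-k_*J/b|=0$.

**Corollary 3.2 (Memorizing $n$ points).** *Fix $\epsilon>0$ and $k_0>2b$. Let $G$ be connected and sufficiently close to $I$. For almost every initialization with $2b\le\eta u_0^2\le k_0$ and $|e_0|\le C$, with probability tending to one as $\eta\to0$, SGD converges to a global minimum with*
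$$|\eta S_\infty-k_*/n|\le\epsilon.$$

Finally, let $F_i(\Theta)=\frac12\operatorname{tr}(\Theta^\top B_i\Theta)$, where $\Theta$ has $m$ columns and the $B_i$ are fixed, symmetric, traceless and linearly independent. This class contains two-layer linear networks of width $m$.

**Corollary 3.3 (Two-layer models).** *Use online SGD as in Proposition 2.1(i), with any batch size. Assume (4), $e_0\ne0$ and $cI\preceq\Theta_0\Theta_0^\top\preceq CI$. With probability tending to one as $\delta\to0$, uniformly in $m$, SGD converges to a global minimum with $-\delta^c\le\Lambda_\infty\le0$.*

For a wide two-layer linear network with Gaussian initialization, $K(\theta_0)\to2\eta I$. So the corollary covers every fixed $\eta$ with $\Lambda(2\eta I)>0$.

## 4 Differences between GD and SGD

**The threshold can move in either direction.** With many nearly orthogonal examples, $\eta S_\infty\approx k_*/n<2b/n$. This answers the question of Zhu et al. in a model that memorizes $n$ points. In their scalar model $s_*>2$, so SGD ends at a minimum that is unstable for GD.

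**The gap is larger and random.** Zhu et al. bound the sharpness gap of GD by $O(\eta)$. Under SGD it has order one.

**The endpoint is unstable in mean square.** By (7) below, a small positive moment of the linearized residual grows exponentially when $\Lambda$ is near zero. The second moment then grows too. SGD therefore stops before reaching the mean-square stable region.

## 5 Discussion and Conclusion

In the regime studied here, SGD selects the Lyapunov edge, and for smooth noise its distance from that edge has a universal law.

Several limitations remain. For a general nonlinear network we do not prove that the kernel stays in the regular region. We verify Condition 4 only for continuous noise, so the Rayleigh law for a finite training set is open. The residual dimension is fixed as $\delta\to0$. Finally, spikes must saturate, either through a Lipschitz loss or through a nonlinearity as in the degree-4 example. Our results therefore do not directly cover the squared-loss experiments of Zhu et al. on deep networks.

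## A Theoretical Analysis

A prime denotes the value after one step, $\Delta$ the increment, and $\mathbb E_t$ expectation given the past. We write $\Lambda_t=\Lambda(a_t)$. One-step estimates are for $t<\tau$ and small $\delta$. They also hold for the frozen chain, with $\delta=0$ and $a$ constant.

We repeatedly use $|g|\le C\min(1,|e|)$ and $|e'|\le C|e|$. Also, $a_t=K(\theta_t)+O(\delta^{9/10})\in\mathcal K$ for $t\le\tau$.

### A.1 One-Step Dynamics

**Lemma 1.** *We have*
$$e'=e-ag+O(\delta|e||g|),\qquad \Delta a=\delta^2Q_\theta(e,g)+O(\delta^3|e||g|).$$
*Moreover $|Q_\theta|\le C|e||g|$, and $\bar\theta=\theta-\delta XK^{-1}e$ has increments $O(\delta^2|e|^2)$.*

*Proof.* Taylor's formula gives
$$\begin{aligned}
\Delta e&=-Kg+\tfrac\delta2D^2F[Xg,Xg]+O(\delta^2|g|^3),\\
\Delta K&=-\delta DK[Xg]+\tfrac{\delta^2}2D^2K[Xg,Xg]+O(\delta^3|g|^3),\\
\Delta T&=-\delta DT[Xg]+O(\delta^2|g|^2).
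\end{aligned}$$
The first claim follows from $K=a+\delta Te$. In $\Delta a=\Delta K-\delta T\Delta e-\delta(\Delta T)e'$, the terms of order $\delta$ cancel because $TKg=DK[Xg]$. The terms of order $\delta^2$ give (3). The same cancellation occurs in $\Delta\bar\theta$. ∎

Put $N_z=(e+z)^\top a^{-1}(e+z)$ for $z\in\{0,y\}$, and $N=N_0$.

**Lemma 2.** *We have*
$$\Delta N_z=-2g\cdot(e+z)+g^\top Kg+O\big(\delta^{4/5}\min(1,|e|^2)\big).\tag{5}$$
*There is $R\ge1$ such that, for $j\in\{2,15\}$,*
$$\mathbb E_t\Delta(N^j)\le-c|e|^{2j-1}+C|e|^2\mathbf 1_{|e|\le R}.\tag{6}$$

*Proof.* Equation (5) follows from Lemma 1 and $|e|\le\delta^{-1/10}$. For $|e|\ge1$, it gives $|\Delta N|\le C|e|$ and, by Condition 1, $\mathbb E_t\Delta N\le-c|e|+C$. Thus $\mathbb E_t\Delta(N^j)\le-c|e|^{2j-1}+C|e|^{2j-2}$, which proves (6) for large $|e|$. For $|e|\le R$, use $|e'|\le C|e|$. ∎

### A.2 Test Functions

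We identify functions on projective space with even, scale-invariant functions on $\mathbb R^d\setminus\{0\}$.

**Lemma 3.** *There are $\alpha\in(0,1)$ and jointly $\alpha$-Hölder functions $\varphi_a(v),\psi_a(v)$ on $\mathcal K\times\mathbb P^{d-1}$ with the following property. For unit $v$ and $A=A_\omega(a)$, the variable $\xi=\log|Av|+\varphi_a(Av)-\varphi_a(v)$ satisfies*
$$\mathbb E\xi=\Lambda(a),\qquad \mathbb E\big[(\xi-\Lambda(a))^2+\psi_a(Av)-\psi_a(v)\big]=\sigma^2(a).$$
*The functions $\Lambda$ and $\sigma^2$ are $\alpha$-Hölder, and $\sigma^2\ge c$.*

*Proof.* Let $\mathsf A_n$ be a product of $n$ independent copies of $A$. For $d\ge2$, Conditions 3(a,b) imply three classical facts:

- $n^{-1}\mathbb E\log|\mathsf A_nv|\to\Lambda$ uniformly in unit $v$.
- The top Lyapunov exponent is simple.
- The variance in the central limit theorem is positive.

See Bougerol & Lacroix (1985, Part A, Chapter III) and Benoist & Quint (2016, Theorem 1.1).

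By the first two facts, for each $a$ there is $n$ with
$$\sup_v\mathbb E\log\big(\|\wedge^2\mathsf A_n\|/|\mathsf A_nv|^2\big)<-1.$$
By Condition 3(a), this logarithm has a uniformly bounded exponential moment. So the inequality persists near $a$, and $\mathbb E(\|\wedge^2\mathsf A_n\|/|\mathsf A_nv|^2)^\alpha\le1-\alpha/2$ there for all small $\alpha$.

The matrix $\mathsf A_n$ multiplies the projective distance between $v$ and $v'$ by at most $\|\wedge^2\mathsf A_n\|/(|\mathsf A_nv||\mathsf A_nv'|)$. Let $P_af(v)=\mathbb Ef(Av)$. Cauchy–Schwarz and a finite cover of $\mathcal K$ give the Hölder seminorm bound
$$[P_a^nf]_\alpha\le C\exp(-cn)[f]_\alpha.$$
This is trivial for $d=1$. Hence $P_a^nf$ converges exponentially to $\pi_af$, where $\pi_a$ is the unique stationary law.

Condition 3(a) also gives $\|(P_a-P_{\tilde a})f\|_\infty\le C|a-\tilde a|^\alpha[f]_\alpha$. By telescoping, the same bound holds for $P_a^n-P_{\tilde a}^n$, uniformly in $n$. So if $f_a(v)$ is jointly $\alpha$-Hölder, then $\pi_af_a$ is $\alpha$-Hölder. The series $\sum_{n\ge0}(P_a^nf_a-\pi_af_a)$ is jointly $\alpha/2$-Hölder, since changing $a$ changes its $n$th term by at most $C\min(\exp(-cn),|a-\tilde a|^\alpha)$.

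The function $f_a(v)=\mathbb E\log|Av|$ is jointly Hölder, by Condition 3(a) and $\log(1+x)\le x^\alpha/\alpha$. Its series defines $\varphi_a$, and $\pi_af_a=\Lambda(a)$. By Cauchy–Schwarz, $\mathbb E(\xi-\Lambda)^2$ is jointly Hölder too. Its series defines $\psi_a$, and its stationary mean is $\sigma^2$ by the martingale central limit theorem. We decrease $\alpha$ as needed. The bound $\sigma^2\ge c$ follows by compactness. ∎

Define
$$Y=\log|e|+\varphi_a(e),\qquad W_p=\exp\big(pY+\tfrac12p^2\psi_a(e)\big)\quad(0<p\le1),$$
with $W_p=0$ at $e=0$. Then $c|e|^p\le W_p\le C|e|^p$. The variable $\xi$, taken at $v=e/|e|$, is bounded above and has bounded moments. Lemma 3 therefore gives
$$\mathbb E\,W_p(a,Ae)=W_p(a,e)\Big(1+p\Lambda+\tfrac12p^2(\Lambda^2+\sigma^2)+O(p^3)\Big).\tag{7}$$

For $0<|e|\le1$, the true step satisfies $e'=Ae+O(|e|^2)$ and $\Delta a=O(|e|^2)$. Put $Z=(|e|\,\|A^{-1}\|)^\alpha$, so that $\mathbb E_tZ\le C|e|^\alpha$. Hölder continuity gives
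$$\Delta Y-\xi\le CZ,\qquad |\Delta Y-\xi|\le CZ\ \text{ if }Z\le c,\qquad |\psi_{a'}(e')-\psi_a(Ae)|\le CZ.\tag{8}$$

**Lemma 4.** *There are constants $\kappa\in(0,\alpha/8]$, $0<r_1<r_0\le1$ and $\gamma_0,p_0,M_0>0$ with the following properties. Put $V(e)=|e|^\kappa+|e|^3$. For $0\le p\le p_0$, put*
$$G_p=\min\Big\{\frac{W_p-1}{p}-W_\kappa+M_0,\ 0\Big\}\mathbf 1_{|e|\le r_0},$$
*where the fraction means $Y$ if $p=0$. Whenever $\Lambda(a)\ge-\gamma_0$:*

*(i) $\mathbb E_t\Delta W_\kappa\ge c|e|^\kappa$ if $|e|\le r_0$.*

*(ii) $\mathbb E_t\Delta(N^2-W_\kappa)\le-cV(e)+C|e|^2$.*

*(iii) If also $\Lambda(a)\le-Cp$, then $\mathbb E_t\Delta G_p\le-c|e|^\kappa\mathbf 1_{G_p<0}$.*

*Moreover, $G_p\le-1$ on $|e|\le r_1$, and $0\le G_p+1/p-M_0\le C|e|^p/p$ for $p>0$.*

*Proof.* For $|e|\le1$, the estimates (8) imply
$$-CZ\,W_p\le W_p(a',e')-W_p(a,Ae)\le CpZ\,W_p.$$
The upper bound uses $x-\tilde x\le x\log(x/\tilde x)$ and $W_p(a',e')\le CW_p$. The lower bound follows in the same way if $Z\le c$, and is trivial otherwise.

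Choose $\kappa$ so that $\kappa^2\sigma^2/2$ dominates the remainder in (7). Then choose $\gamma_0$ and $r_0$ small. This gives (i). For $|e|>r_0$ we have $\Delta W_\kappa\ge-W_\kappa\ge c|e|^\kappa-C|e|^2$. Together with (i) and (6), this gives (ii).

Let $\widetilde G_p=(W_p-1)/p-W_\kappa+M_0$. If $\Lambda\le-Cp$ and $|e|\le r_0$, the upper bound above, or (8) when $p=0$, gives
$$\mathbb E_t\Delta\widetilde G_p\le C|e|^\alpha-c|e|^\kappa\le-\tfrac c2|e|^\kappa,$$
after shrinking $r_0$.

Choose $M_0$ so that $\widetilde G_p\ge0$ on $r_0\le|e|\le Cr_0$, uniformly in $p$. This is possible because $(W_p-1)/p\ge Y-C$. If $G_p<0$, then $G_p=\widetilde G_p$ now and $G_p\le\widetilde G_p$ after the step. If $G_p=0$, it cannot increase. This proves (iii).

The last two claims follow by choosing $r_1$ small and then $p_0$ small. Here we use that $(W_p-1)/p\le(\exp(p\log r_1+Cp)-1)/p$ on $|e|\le r_1$, and that $W_\kappa\le W_p/p$ on $|e|\le1$. ∎

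### A.3 Phase I: Stopping near the Edge

**Lemma 5.** *After decreasing $\gamma_0$, the following holds for $0<\gamma\le\gamma_0$. If $t_1\le t_2\le\tau$ are stopping times with $-\gamma_0\le\Lambda_t\le-\gamma$ on $[t_1,t_2)$, then*
$$\mathbb E_{t_1}\sum_{t_1\le t<t_2}|e_t|^2\le C\Big(1+\frac{|e_{t_1}|^{c\gamma}}{\gamma}+|e_{t_1}|^4\Big).$$

*Proof.* Take $p=c\gamma$ small enough for Lemma 4(iii). Then $G_p$ is a supermartingale on $[t_1,t_2]$, with total expected decrease at most $B:=C|e_{t_1}|^p/p$. So times with $G_p<0$ contribute at most $CB$ to the sum.

Next consider times with $G_p=0$ and $|e|\le R$. The probability that the frozen chain enters $\{|e|<r_1/2\}$ within $n$ steps is lower semicontinuous in $(a,e)$. By Condition 3(c) and compactness, there are $n_0$ and $q>0$ such that this probability is at least $q$ for $n=n_0$, all $|e|\le R$ and all $|\Lambda(a)|\le\gamma_0$. Over $n_0$ steps, the true residual stays within $O(\delta)$ of the frozen one.

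Start an *attempt* at each such time, unless one is already running. End it when $|e|\le r_1$, at time $t_2$, or after $n_0$ steps. Each attempt ends for one of the first two reasons with conditional probability at least $q$, and at most one ends at $t_2$.

No attempt raises $G_p$, and an attempt ending with $|e|\le r_1$ lowers it by at least one. By optional stopping, the expected number of attempts is at most $(B+1)/q$. Hence
$$\mathbb E_{t_1}\sum|e_t|^2\mathbf 1_{|e_t|\le R}\le C(B+1).$$
Summing (6) with $j=2$ controls the remaining times. ∎

**Proof of Theorem 3.1(a).** Take $\gamma=\delta^{\alpha/2}$. A single step changes $\Lambda_t$ by $o(\gamma)$. Let $t_1$ be the first time that $\Lambda_t\le-2\gamma$. Let $t_2$ be the next exit from $(-3\gamma,-\gamma)$, or $\tau$ if that is earlier.

By Lemmas 1 and 3, an exit requires $\delta^2\sum_{t_1\le t<t_2}|e_t|^2\ge c\gamma^{1/\alpha}$. By Lemma 5, Markov's inequality and $x^p/p\le1/p+x$, this has probability at most
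$$C\delta^2\gamma^{-1/\alpha}\big(\gamma^{-1}+\delta^{-2/5}\big)\le C\delta.$$
Otherwise $\Lambda_t>-3\gamma$ for all $t\le\tau$. Since $K(\theta_t)-a_t=O(\delta^{9/10})$, part (a) follows.

**Proof of Theorem 3.1(b).** By Lemma 4(i), the expected sum of $|e_t|^\kappa$ is bounded over any stretch on which $|e_t|\le r_0$ and $\Lambda_t\ge-\gamma_0$. So $\sum_t|e_t|^\kappa<\infty$ almost surely on $\mathcal C\cap\{\Lambda_\infty>-\gamma_0\}$.

On this event $\sum\mathbb E_tZ_t<\infty$, and hence $\sum Z_t<\infty$. By (8), $Y_t-\sum_{i<t}\xi_i$ converges. The martingale strong law gives $Y_t/t\to\Lambda_\infty$. Since $e_t\to0$, we have $\Lambda_\infty\le0$. The lower bound comes from (a).

**Proof of Theorem 3.1(c).** As in the catapult mechanism of Lewkowycz et al. (2020), oscillation reduces a weight norm. By (1),
$$\Delta|\Pi\theta|^2=-2k\delta^2g\cdot(e+y)+\delta^2|\Pi Xg|^2.$$
Combining this with (5),
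$$\Delta\big(|\Pi\theta|^2-k\delta^2N_y\big)=-\delta^2g^\top(kK-X^\top\Pi X)g+O\big(\delta^{14/5}\min(1,|e|^2)\big).\tag{9}$$
Condition 1 gives $\mathbb E_t|g|^2\ge c\min(1,|e|^2)$. Also $\delta^2N_y=o(1)$ up to time $\tau$. Therefore
$$\mathbb E\sum_{t<\tau}\min(1,|e_t|^2)\le C\delta^{-2}.$$

On $\{\tau=\infty\}$ it follows that $\sum|e_t|^2<\infty$ almost surely. Then $\bar\theta_t$ converges by Lemma 1, and $\theta_t$ converges to a point with zero residual. This is a global minimum by Condition 1.

Finally, (6) with $j=15$ gives $\mathbb EN_{t\wedge\tau}^{15}\le C\delta^{-2}$. So $\mathbb P(\tau<\infty,\ |e_\tau|>\delta^{-1/10})\le C\delta$. ∎

The absolute errors in (9) have total expectation $O(\delta^{4/5})$. Thus, uniformly in $n\le\tau$,
$$|\Pi\theta_n|^2+\delta^2\sum_{t<n}g_t^\top(kK-X^\top\Pi X)g_t=|\Pi\theta_0|^2+o_P(1).\tag{10}$$

### A.4 Phase II: Fluctuations at the Edge

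Assume Condition 4 and fix $a_*\in K(\mathcal E)$. Let $P$ be the transition operator of the frozen chain at $a_*$. Put $\Gamma=(I-P)Y$, which measures how much the nonlinearity lowers $Y$ in one step.

**Lemma 6.** *If $e\ne0$, then $e'\ne0$ almost surely, and $\Delta Y$ has uniformly bounded conditional moments of each order. Moreover,*
$$\big(\mathbb E_t|\Delta Y-\xi|^2\big)^{1/2}\le C\min(1,|e|^{\alpha/4}).\tag{11}$$
*The function $\Gamma$ is continuous, and $\Gamma/V$ vanishes at zero and infinity. As $(\delta,a)\to(0,a_*)$, uniformly in $e$,*
$$\mathbb E_t\Delta Y=\Lambda(a)-\Gamma(e)+o(1)V(e).\tag{12}$$

*Proof.* As a function of $g$ on a bounded ball, $e'$ has derivative $-K+O(\delta)$, so it is bi-Lipschitz. Condition 4(b) then gives $\mathbb P_t(|e'|\le\epsilon|e|)\le C\epsilon^c$ for bounded $e$. For large $e$ we have $|e'|\ge|e|/2$. This proves the first two claims.

For (11), use (8) on $\{Z\le c\}$. On the complement, which has probability $O(|e|^\alpha)$, use Cauchy–Schwarz.

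Since $\kappa<\alpha/4$, the bound (11) makes both $\mathbb E_t\Delta Y-\Lambda(a)$ and $\Gamma$ small compared with $V$ outside a large compact subset of $\mathbb R^d\setminus\{0\}$. On that subset, $\Delta Y$ converges almost surely along every sequence $(\delta,a,e)\to(0,a_*,\tilde e)$, and it is uniformly integrable. This gives (12) and the continuity of $\Gamma$. ∎

**Lemma 7.** *The frozen chain has a nonzero $\sigma$-finite invariant measure $\nu$ on $\mathbb R^d\setminus\{0\}$, unique up to scaling. It satisfies $\nu(V)<\infty$ and $\nu(\Gamma)>0$. We normalize it by $\nu(\Gamma)=1$.*

*Let $f$ be continuous, with $f/V$ vanishing at zero and infinity, and with $\nu(f)=0$. For every $\epsilon>0$ there is $\chi\in C_c^\infty(\mathbb R^d\setminus\{0\})$ such that*
$$f\le(P-I)\chi+\epsilon V.\tag{13}$$

*Proof. Recurrence and uniqueness.* Suppose the chain stays in $\{|e|\le r_0\}$ forever. As in the proof of Theorem 3.1(b), $e_t\to0$ and $Y_t-\sum_{i<t}\xi_i$ converges. So the martingale $\sum\xi_i$ tends to $-\infty$. This has probability zero, since a martingale with increments bounded above converges on the event that it is bounded above.

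Together with (6), this shows that the chain returns almost surely to a fixed compact annulus. By Condition 4(c), it is irreducible with respect to Lebesgue measure on a ball. A Feller chain with these two properties is Harris recurrent and has a unique $\sigma$-finite invariant measure up to scaling (Meyn & Tweedie, 2009, Propositions 6.2.8 and 9.1.7, Theorem 10.0.1).

*The inequality (13).* Let $\mathcal M$ be the set of positive measures $m$ with $m(V)\le1$. It is convex, and compact for vague convergence of $Vm$. The map $m\mapsto m(f)$ is continuous. The function $(P-I)\chi$ is continuous with compact support, because $|e'|\le C|e|$ and $|e'-e|\le C$. The minimax theorem gives
$$\inf_\chi\sup_{m\in\mathcal M}m\big(f-(P-I)\chi\big)=\sup\{m(f):m\in\mathcal M\text{ invariant}\}.$$
Whenever the right side is zero, testing on point masses gives (13).

*Integrability.* If $\nu(V)=\infty$, the only invariant element of $\mathcal M$ is zero. Then (13) holds for $f=|e|^2$. By Lemma 4(ii), the function $N^2-W_\kappa-C\chi$, which is bounded below, has drift at most $-cV$. So $\mathbb E\sum_tV(e_t)<\infty$, contradicting recurrence.

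*Positivity.* We have $|G_0-M_0-Y|\le CV$, so invariance gives $\nu(\Gamma)=\nu((I-P)G_0)$. By Lemma 4(iii), the last integrand is nonnegative, and positive on $\{|e|\le r_1\}$. That set has positive $\nu$-measure by Condition 3(c). ∎

We include a short proof of the escape law of Brownian motion with inert drift.

**Lemma 8.** *Let $\sigma,\beta>0$ and let $B$ be a standard Brownian motion. The equation*
$$L(s)=\max_{0\le z\le s}\Big(\sigma B(z)-\beta\int_0^zL\Big)\tag{14}$$
*has a unique continuous solution. On bounded intervals it is stable under uniformly small errors in the equation. Moreover $\beta L(\infty)\sim\sigma\sqrt\beta\,\mathcal R$, and $\mathsf Y=\sigma B-\beta\int L-L$ tends to $-\infty$ almost surely.*

*Proof.* The running maximum is 1-Lipschitz in the uniform norm. Picard iteration and Gronwall's inequality give existence, uniqueness and stability.

We have $\mathsf Y\le0$, and $L$ increases only when $\mathsf Y=0$. Therefore
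$$d(2\beta L\mathsf Y+\beta L^2)=2\beta\sigma L\,dB-2\beta^2L^2\,ds.$$
So $\exp((2\beta L\mathsf Y+\beta L^2)/\sigma^2)$ is a local martingale starting at one. It is bounded by $\exp(\beta l^2/\sigma^2)$ until $L$ reaches $l$, and equals that value at the hitting time.

Almost surely $L(s)>0$ for all $s>0$, so $\mathsf Y\to-\infty$. Hence the martingale tends to zero if $L$ never reaches $l$. Optional stopping gives $\mathbb P(L\text{ reaches }l)=\exp(-\beta l^2/\sigma^2)$. ∎

**Proof of Theorem 3.2.**

*Stage 1: arrival.* By Theorem 3.1(b), with probability tending to one there is a first time $t_1$ with $\Lambda_{t_1}\le\delta^{3/2}$. Since $\Lambda$ is $C^1$, the overshoot is $O(\delta^{19/10})$.

Let $t_2\ge t_1$ be the first time that $|e|>r_0$. By Lemmas 1 and 4(i), $\Lambda_t$ changes by $O_P(\delta^2)$ before $t_2$. Since $\Lambda_\infty\le0$, it follows that $t_2<\infty$ with probability tending to one.

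Restart at $t_2$. By the Markov property and compactness of $U$, it suffices to treat deterministic starting points with
$$\theta_0\to\theta_*\in\mathcal E,\qquad\Lambda_0=o(\delta),\qquad r_0<|e_0|\le\delta^{-1/10},\qquad\mathbb P(\mathcal C)\to1.$$
We show that then $\theta_\infty\to\theta_*$ in probability and $-\Lambda_\infty/\delta\Rightarrow\sigma\sqrt\beta\,\mathcal R$. Integrating over the restart point gives the theorem, including independence. Put $a_*=K(\theta_*)$.

*Stage 2: the critical window.* Define
$$L_n=\frac{\delta}{\nu(|e|^2)}\sum_{t<n}|e_t|^2.$$
Its increments are $O(\delta^{4/5})$. Fix $\bar s$ and $M$. Stop at time $\bar s/\delta^2$, at $\tau$, or when $L_n>M$, whichever comes first. All estimates in this stage are uniform up to that time.

Lemma 1 gives $a_n-a_0=O(\delta)$ and $\theta_n\to\theta_*$. Lemma 4(ii) gives $\mathbb E\sum V(e_t)=O(1/\delta)$.

We claim that, for continuous $f$ with $f/V$ vanishing at zero and infinity,
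$$\delta\sum_{t<n}f(e_t)=\nu(f)L_n+o_P(1).\tag{15}$$
Subtracting a multiple of $|e|^2$, we may assume $\nu(f)=0$. For $\chi$ as in (13), we have $(P-I)\chi(e_t)=\mathbb E_t\Delta\chi+o(1)V(e_t)$. The sum of the terms $\mathbb E_t\Delta\chi$ is a bounded term plus a martingale with variance $O(\mathbb E\sum V)=O(1/\delta)$. Hence
$$\delta\sum_{t<n}f(e_t)\le\epsilon\,\delta\sum_{t<n}V(e_t)+o_P(1).$$
Letting $\epsilon\to0$ and repeating with $-f$ proves (15).

Since $\Lambda$ is $C^1$, Lemma 1 gives
$$\Lambda_n/\delta=\delta\sum_{t<n}D\Lambda(a_*)[Q_{\theta_*}(e_t,g_t)]+o(1).$$
Replacing each summand by its conditional mean changes the right side by a martingale with variance $O(\delta^2\mathbb E\sum|e_t|^2)=O(\delta)$. By (15),
$$\Lambda_n/\delta=-\beta L_n+o_P(1).\tag{16}$$

Put $\sigma B_n=\delta\sum_{t<n}(\Delta Y_t-\mathbb E_t\Delta Y_t)$. Lemma 3, (8) and (11) give
$$\operatorname{Var}_t(\Delta Y)=\sigma^2(a_t)-\mathbb E_t\Delta\big(\psi_a(e)\big)+O(V(e_t)).$$
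The last two terms sum to $O_P(1/\delta)$. Fourth moments are bounded by Lemma 6. So the martingale functional central limit theorem shows that $B_{\lfloor s/\delta^2\rfloor}$ converges to Brownian motion, if we continue it with independent Gaussian increments after stopping.

Let $\Xi_n=\sigma B_n-\beta\delta^2\sum_{t<n}L_t$. By (12), (15), (16) and $\nu(\Gamma)=1$,
$$\delta Y_n=\Xi_n-L_n+o_P(1).$$
Since $\delta Y\le o(1)$ and $L$ is nondecreasing, $L_n\ge\max_{j\le n}\Xi_j-o_P(1)$. Conversely, let $j\le n$ be the last time with $|e_j|\ge\delta$. Then $\delta Y_j=o(1)$ and $L_n-L_j=o(1)$, so $L_n\le\Xi_j+o_P(1)$.

Thus $L_n$ solves (14) up to a vanishing error. By Lemma 8, the stop at level $M$ has vanishing probability as $M\to\infty$. The stop at $\tau$ has vanishing probability by assumption. Therefore, at $n=\lfloor\bar s/\delta^2\rfloor$,
$$(\Lambda_n/\delta,\ \delta Y_n)\Rightarrow(-\beta L(\bar s),\ \mathsf Y(\bar s)).$$

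*Stage 3: final convergence.* Fix $\epsilon,M'>0$, and suppose $\Lambda_n\le-2\epsilon\delta$ and $\delta Y_n\le-M'$. As long as $\delta\sum_{t\ge n}|e_t|^2\le c\epsilon$, the exponent stays within $\epsilon\delta$ of $\Lambda_n$. By Lemma 5 with $\gamma=\epsilon\delta$, the probability that this sum exceeds its bound before $\tau$ is at most
$$C\delta/\epsilon+C\epsilon^{-2}\exp(-c\epsilon M').$$
Outside this event, and on $\mathcal C$, we have $|\Lambda_\infty-\Lambda_n|\le\epsilon\delta$ and $\theta_\infty-\theta_n=o(1)$.

Let $\delta\to0$, then $\bar s\to\infty$, then $M'\to\infty$, and finally $\epsilon\to0$. Since $\mathsf Y\to-\infty$ and $L(\infty)>0$, we obtain $-\Lambda_\infty/\delta\Rightarrow\beta L(\infty)$. Lemma 8 identifies this law. ∎

### A.5 Proof of the Corollaries

**Proof of Corollary 3.1.** Take $\theta=\sqrt\eta(u,w)$, $F=\theta_1\theta_2$, $\delta=\eta$ and $y=1$. With $z=uw=1+e$,
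$$K=|\theta|^2,\qquad g=hz(z^2-1),\qquad z'=z-Kg+\delta^2zg^2,\qquad \eta S_\infty=2K(\theta_\infty).$$
Let $U=\{1\le K\le3/(2h_+)\}$. Near this range, $\Lambda(K)=\mathbb E\log(2Kh-1)$ is smooth with positive derivative. It is negative at $K=1$ by Jensen's inequality, and positive at $K=1/h_-$. So it has a unique zero $K_*=s_*/2$. Conditions 2, 3(a,b) and 4(a) hold.

*Truncating the loss.* Put $f_r(z)=z+rz(1-z^2)$ and $I=[0.1,1.25]$. Direct calculation gives $f_{3/2}(I)\subset[0.19,1.243]$. For $r=hK\in[2/3,3/2]$, the map $f_r$ is a convex combination of $f_{3/2}$ and the identity. It therefore maps $I$ into its interior with a uniform margin, and $z_t\in I$ up to time $\tau$.

We may thus modify $z(z^2-1)$ outside $I$. Choose a smooth extension that is bounded in absolute value by $3/4$, is constant near each of $\pm\infty$, and vanishes only at $z=1$. Conditions 1 and 4(b) then hold.

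*Reachability.* Take $r=h_-K_*<1$. An orbit outside $I$ moves toward $I$ and cannot jump over it. For $z\in I$, put $v=f_r(z)/z>0$. The equation $f_r(f_r(z))=z$ becomes
$$(v^2-1)\big(v^2-(1+r)v+1\big)=0,$$
which forces $v=1$. By Coppel (1955), every orbit of a continuous self-map of a compact interval without two-cycles converges to a fixed point. This proves Condition 3(c).

Near zero, $e'=-(s_*h-1+O(e))e$, and $1$ is interior to the range of $s_*h-1$. So the transition density is positive on a neighborhood of $-e$ of radius $c|e|$. Chaining such steps proves Condition 4(c).

*Convergence.* By (10), SGD does not leave $U$ through its upper boundary. By Theorem 3.1(a), it does not leave through the lower one. Both statements hold with probability tending to one. Theorem 3.1(c) and Lemma 6 give $\mathbb P(\mathcal C)\to1$.

*Transversality.* Here $T=4F/K$, so $Q=4ge-3K_*g^2$ on $\mathcal E$. Invariance of $\nu$, applied to $e^2$, gives $\nu(\mathbb E[2ge-K_*g^2])=0$. Hence
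$$\beta=\Lambda'(K_*)K_*\,\nu(\mathbb Eg^2)>0,$$
with the same value throughout $\mathcal E$. Theorem 3.2 gives the claim with $c_*=2\sigma\sqrt\beta/\Lambda'(K_*)$. ∎

**Proof of Corollary 3.2.** At $K=kI$ the batch Jacobians are diagonal, and $\Lambda(kI)=\mathbb E\log|1-kJ/b|$. For $k>b$ this increases strictly from $-\infty$, and it is positive at $2b$. So $k_*$ is well defined.

The exponent is upper semicontinuous. It is also bounded below by $n^{-1}\mathbb E\log|\det A_\omega(K)|$, with equality at $kI$. Hence $\Lambda$ is continuous at $kI$ for every $k>b$.

Fix $k_-\in(b,k_*)$. For $G$ close to $I$, the following hold on a small neighborhood of $\{kG:k_-\le k\le k_0+1\}$:

- The exponent is negative near $k=k_-$ and positive for $k\ge2b$.
- All its zeros are as close as we wish to $k_*I$. There, batches of distinct examples have $\lambda_{\max}(KH_\omega)<2$.
- $K$ is connected, $K_{ii}>2$, and all nonzero eigenvalues of $KH_\omega$ exceed one.

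Proposition 2.1(ii) gives Condition 3.

Take $\delta=\eta$ and $U=\{k_-\le\eta u^2\le k_0+1,\ \sqrt\eta|w|\le c\}$. Up to time $\tau$, the bound on the residual gives $\sqrt\eta\,w=O(\delta^{9/10})$, so $K=\eta u^2G+o(1)$. As before, (10) and Theorem 3.1(a) prevent an exit from $U$.

Each SGD map is analytic. Its Jacobian determinant at a minimum in $U$ is $\det A_\omega\ne0$. So preimages of null sets are null, and almost every initialization has $e_t\neq0$ for all $t$ and all batch sequences. Theorem 3.1 and $\eta S_\infty=\|K(\theta_\infty)\|/n$ finish the proof. ∎

**Proof of Corollary 3.3.** Let $U=\{|\Theta|_F^2\le|\Theta_0|_F^2+1,\ \Theta\Theta^\top\succeq c_1I\}$, with $c_1$ chosen below. Since $K_{ij}=\operatorname{tr}(B_i\Theta\Theta^\top B_j)$, Condition 2 holds uniformly in $m$.

Combining (10) with (5) for $z=0$ gives, uniformly in $n\le\tau$,
$$|\Theta_n|_F^2+2\delta^2\sum_{t<n}g_t\cdot e_t=|\Theta_0|_F^2+o_P(1).$$
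Inequality (17) below, with $K=I$, gives $|g|^2\le Cg\cdot e$. So with probability tending to one, $\delta^2\sum|g_t|^2\le C_1$, where $C_1$ does not depend on $c_1$.

The update is $\Theta'=(I-\delta\sum_ig_iB_i)\Theta$. The $B_i$ are traceless, so this factor has determinant at least $\exp(-C\delta^2|g|^2)$. Thus $\Theta_n\Theta_n^\top$ has determinant bounded below and trace bounded above, independently of $c_1$. Its least eigenvalue therefore stays above some $c_2>0$ independent of $c_1$. Taking $c_1<c_2$ rules out an exit from $U$.

By Condition 4(b), the residual is almost surely never zero, as in Lemma 6. Theorem 3.1 applies. ∎

### A.6 Proof of Proposition 2.1

**Condition 1.** We have $s\rho'(s)\ge c\min(|s|,s^2)$. The inputs are bounded and span $\mathbb R^d$, so the condition follows.

**Condition 3(a).** We have $\|A^{-1}\|\le C/|\det A|$. For a finite training set, the determinant is bounded away from zero by compactness.

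In the online case, $\det A$ is a polynomial of bounded degree in the inputs and equals one at the origin. For such a polynomial, the set $\{|\det A|\le\epsilon\}$ has measure at most $C\epsilon^c$ in a fixed ball (Carbery & Wright, 2001). This gives the moment bound. The same argument applies to a random step factor.

**Condition 3(b).** We use the following result of Chemnitz & Engel (2024). If $K$ is positive definite and connected, with $K_{ii}\notin\{1,2\}$, then the matrices $I-Kx x^\top$, for $x$ a coordinate vector, generate a strongly irreducible and proximal semigroup. Batches that repeat one example produce exactly these matrices.

With a random step factor, apply the result to a small multiple of $K$. In the online case, choose a basis of short vectors $x_i$ with $(x_i^\top Kx_j)$ connected, and use the coordinates $x_i\cdot e$.

**Condition 3(c).** We can write $g_\omega(e)=\widetilde He$ with $0\preceq\widetilde H\preceq H_\omega$. Therefore
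$$g^\top Kg\le\lambda_{\max}(KH_\omega)\,g\cdot e.\tag{17}$$
So a batch with $\lambda_{\max}(KH_\omega)<2$ strictly decreases $N=e^\top K^{-1}e$, unless $e$ is orthogonal to all its inputs. In every case of the proposition, the inputs of such batches span $\mathbb R^d$. The minimum of $N$ over the closure of the reachable set is therefore attained at zero.

It remains to verify Condition 4 in the online case.

**Condition 4(b).** Put $v=e/|e|$. Then $v\cdot g/|e|$ is an average of independent copies of $s\rho'(|e|s)/|e|$, where $s=v\cdot x$ has a bounded density. The derivative of this function has the sign of $s$ and modulus at least $c_R|s|$. So the bound holds with exponent $1/2$.

**Condition 4(c).** The map $x\mapsto\rho'(x\cdot e)x$ is a local diffeomorphism on $\{x\cdot e>0\}$. Thus, if $z\cdot e>0$, the density of $g_\omega(e)$ is positive near $tz$ for all small $t>0$, locally uniformly in $(e,z)$.

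In other words, the chain can take any short step in a direction that strictly decreases $N$. Since $d\ge2$, any $\tilde e$ with $0<N(\tilde e)<N(e)$ is joined to $e$ by a smooth path along which $N$ has negative derivative. Discretizing this path shows that some iterate has positive density near $\tilde e$.

**Condition 4(a).** Choose coordinates in which $v$ is the first basis vector. The vector $(x\cdot v)x$ has density
$$q(z)=\tfrac12z_1^{-d/2}\big[\mu(z/\sqrt{z_1})+\mu(-z/\sqrt{z_1})\big],\qquad z_1>0.$$
It is supported in $\{|z|\le C\sqrt{z_1}\}$, and $|\nabla q|\le Cz_1^{-d/2-1}$. Therefore
$$\int_{z_1<3\epsilon}q\le C\epsilon^{1/2},\qquad\int_{z_1>\epsilon}|\nabla q|\le C\epsilon^{-1/2}.$$
So a translation by $\epsilon$ changes $q$ by at most $C\epsilon^{1/2}$ in $L^1$.

For $b\ge3$, the density $q_v$ of $H_\omega v$ is a rescaled convolution of at least three such factors. Its third differences are $O(\epsilon^{3/2})$ in $L^1$, so it is bounded in the Besov space $B^{3/2}_{1,\infty}$. On a bounded set, this space embeds compactly in $W^{1,p}$ for $p>1$ close to one. Since $v\mapsto q_v$ is weakly continuous, it is continuous into $W^{1,p}$.

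Let $Y_K(z)=\log|z|+\varphi_K(z)$, and put
$$\Phi(K,\widetilde K,v)=\mathbb E\,Y_K(v-\widetilde KH_\omega v)=\frac1{\det\widetilde K}\int Y_K(z)\,q_v\big(\widetilde K^{-1}(v-z)\big)\,dz.$$
This function is differentiable in $\widetilde K$, with jointly continuous derivative. Lemma 3 and stationarity give
$$\Lambda(\widetilde K)-\Lambda(K)=\int\big[\Phi(K,\widetilde K,v)-\Phi(K,K,v)\big]\,\pi_{\widetilde K}(dv).$$
Since $\pi_K$ is weakly continuous in $K$, the exponent is $C^1$. ∎
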